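# Quantized Distributed Estimation with Hard Packet Budgets and Independent Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many one-bit packets a sensor network must transmit to estimate a parameter from binary measurements, when a lost packet looks exactly like an untriggered event. The network is connected, undirected, synchronized and cooperatively excited, and its links drop packets independently with probability $p$. On every sample path, each sensor may broadcast at most $N(k)$ packets by time $k$. For budgets with $N(2k)-N(k)$ bounded, an event-triggered algorithm gives a chosen sensor $i$ that needs cooperation the mean square error $O(1/k+p^{\lambda_iN(k)})$. Here $\lambda_i$ is the least number of edges whose removal leaves $i$ in an insufficiently excited group. This order is optimal provided that every such group is blind to some direction of the parameter, as happens for periodic regressors. Under the same proviso, the centralized rate $1/k$ is attainable if and only if $N(k)\ge \ln k/(\lambda_i\ln(1/p))-O(1)$, and at this minimal budget no algorithm with prescheduled packet counts attains it. If losses were visible to the receiver, any positive multiple of $\ln k$ would suffice.

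## I. INTRODUCTION

A wireless sensor pays for every packet it sends, whether or not the packet arrives. A basic design question in distributed estimation is therefore how much accuracy a given number of packets can buy.

Earlier work reduces the size of the messages, their number, or both. In the first direction, one bit per slot on a reliable link is enough to reach the Cramér–Rao bound [1]. In the second, real-valued estimates can be exchanged at a decaying rate [2], and about $k^{1/2}$ exchanges by time $k$ preserve the mean square rate $1/k$ [3]. In the third, event-triggered one-bit messages have been used both with a fusion center [4] and over a graph [5].

Packet loss complicates event-triggering, because a receiver that hears nothing cannot tell whether anything was sent. Wang, Zhao, Zhang and Johansson [6] single out this ambiguity and compensate for it in expectation. Their algorithm sends $O(k^{1-\nu})$ packets and has squared error $O((\ln k)^{1+\tau}/k^{1-\nu})$ almost surely. These bounds describe one algorithm. They leave open **how many packets the ambiguity forces every algorithm to send**.

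On reliable links, it is a familiar observation that exchanging estimates at geometrically spaced times preserves the rate $1/k$, whatever the ratio of the spacing. For lossy networks, the closest result is that of Gupta et al. [7]. They show that a cut probability decides whether an unstable process can be estimated when real vectors are sent in every slot. For a single link and a dynamic source, hard limits on transmissions are studied in [8], and packet rates under loss in [9]. These works do not determine the convergence rate of a lossy network with a cumulative packet budget.

This paper determines that rate for budgets that hold on every sample path and losses that are independent across links and slots. It makes three contributions.

- An algorithm is designed whose mean square error at a chosen sensor is $O(1/k+p^{\lambda_iN(k)})$, under cooperative excitation and for every budget with bounded growth per doubling of time. In particular, it achieves the almost sure rate of [6] with $O(\ln k)$ packets.
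- A matching lower bound is proved for all algorithms, when each group of sensors is either exciting or blind (Assumption 6). The number of packets needed for the rate $1/k$ is thereby found up to an additive constant. Its leading term vanishes if losses are visible.
- Under the same condition, algorithms with prescheduled packet counts are shown to miss the rate $1/k$ at the minimal budget. The proposed algorithm reaches it by saving packets until a neighbor reports an outage.

Section II sets up the model and Section III builds the algorithm. Section IV proves the upper and lower bounds, Section V evaluates them on an example, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Graph theory

The sensors form an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,m\}$ and $m\ge2$. Each edge consists of two directed links. For $S\subseteq\mathcal V$, let $e_j(S)$ be the number of neighbors of $j$ in $S$ if $j\notin S$, and let $e_j(S)=0$ if $j\in S$. Put
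$$e(S)=\sum_j e_j(S),\qquad \partial S=\{j:e_j(S)\ge1\}.$$
Thus $e(S)$ counts the links that enter $S$.

### B. System description

The measurements and the channel are those of [6]. In slot $k$, sensor $i$ knows its regressor $\phi_{k,i}\in\mathbb R^n$ and observes
$$s_{k,i}=I_{\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}},$$
where $\theta$ is the unknown parameter, $d_{k,i}$ is noise and $C_i$ is a known threshold.

The sensors share a clock. In each slot, a sensor either stays silent or broadcasts a one-bit packet. A packet sent by $i$ in slot $k$ reaches the neighbor $j$ if $\gamma^d_{k,ji}=1$, and $j$ then knows its sender. If $\gamma^d_{k,ji}=0$, then $j$ observes silence on that link.

An *algorithm* determines each sensor's transmissions and estimate $\hat\theta_{k,i}$ causally from that sensor's own data and receptions. It may also use a random seed that is independent of the noises and losses. Write
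$$\tilde\theta_{k,i}=\hat\theta_{k,i}-\theta,\qquad \mathrm{MSE}_i(k)=\sup_{\theta\in\Omega}\mathbb E_\theta\|\tilde\theta_{k,i}\|^2,$$
where $\Omega$ is the parameter set of Assumption 3.

A *budget* is a nondecreasing function $N(k)\ge0$. An algorithm *respects* $N$ if, on every sample path and for every $k$, each sensor broadcasts at most $N(k)$ packets in slots $1,\dots,k$. The global average bit-rate of [6] is then at most $N(k)/k$. A budget is *regular* if $\sup_k(N(2k)-N(k))<\infty$.

### C. Assumptions

Let $A_j(k)=\sum_{l\le k}\phi_{l,j}\phi_{l,j}^T$. A set $S\subseteq\mathcal V$ is *exciting* if $\sum_{j\in S}A_j(k)\ge\delta kI$ for some $\delta>0$ and all large $k$. It is *blind* if some unit vector is orthogonal to all regressors of all its members.

**Assumption 1.** $\mathcal G$ has a single connected component.

**Assumption 2.** The regressors are deterministic, $\|\phi_{k,i}\|\le\bar\phi$, and $\mathcal V$ is exciting.

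**Assumption 3.** The parameter lies in a known compact convex set $\Omega$ with nonempty interior. Write $\bar\theta=\max_{\eta\in\Omega}\|\eta\|$.

**Assumption 4.** The noises are independent. Sensor $i$ knows the distribution function $F_{k,i}$ of $d_{k,i}$. On the interval $|x-C_i|\le\bar\phi\bar\theta$, this distribution has a density between two constants $\underline f>0$ and $\bar f<\infty$.

**Assumption 5.** The variables $\gamma^d_{k,ji}$ are independent over slots and directed links, are independent of the noises, and equal $0$ with probability $p\in(0,1)$.

The last assumption is used only for the lower bounds.

**Assumption 6.** Every set of sensors is either exciting or blind.

Assumption 2 follows from the cooperative excitation condition of [6]. Independence across links is not required in [6]. Assumption 6 holds if $A_j(k)\ge\delta kP_j$ for every $j$ and all large $k$, where $P_j$ projects onto the span of the regressors of $j$. This covers periodic regressors and the example of [6].

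Define the *excitation cut* of sensor $i$ and its *critical coefficient* by
$$\lambda_i=\min\{e(S):\ i\in S,\ S\text{ is not exciting}\},\qquad c_i=\frac1{\lambda_i\ln(1/p)}.$$
Assumptions 1 and 2 give $\lambda_i\ge1$. If $\{i\}$ is exciting, then $\lambda_i=\infty$ and sensor $i$ needs no cooperation. The aim is to find the best order of $\mathrm{MSE}_i(k)$ for the other sensors.

## III. ALGORITHM DESIGN

The algorithm runs in stages, in which the sensors relay summaries of one another's measurements. It takes a regular budget $N$ and a tuning coefficient $c>0$.

**Parameters.** Put $N_c(k)=\min\{N(k),c\ln k\}$, which is again regular. For a positive integer $M$, set
$$K=4m(n^2+n+1),\quad L=10m^3M,\quad r=e^{L/c},\quad \Gamma=(2L/p)^K,\quad B=(\bar\phi+n+1)(\bar\theta+1).$$
Fix $M$ so large that
$$\Gamma^{m^3K}p^{M/2}\le\tfrac12,\qquad L\ge\sup_k\big(N_c(4k)-N_c(k)\big),\qquad r^{1/4}\ge2^{m+3}L+5B. \tag{1}$$
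This is possible because $\Gamma$ is polynomial in $M$ and $r$ is exponential in $M$.

Stage $t\ge1$ occupies the slots $(k_t,2k_t]$, where $k_t=\min\{k:N_c(k)\ge Lt\}$. If no such $k$ exists, then $k_t=\infty$ and the stage never starts.

**Records.** The local estimate $\vartheta_j(k)$ is the least-norm minimizer over $\Omega$ of the convex function
$$Q(\eta)=\sum_{l\le k}\int_0^{\phi_{l,j}^T\eta}\big(s_{l,j}-F_{l,j}(C_j-x)\big)\,dx .$$
Let $T_a=\lceil r^a\rceil$, and let $[\cdot]$ round each entry to a nearest integer. The *original record* of source $j$ at *level* $a\ge1$ is the pair
$$R=[A_j(T_a)^{1/2}],\qquad g=[R\,\vartheta_j(T_a)].$$

An original record can be *clipped* to a lower level $a'\ge1$. Let $D$ be the contraction that acts along the left singular vectors of $R$ and reduces each singular value above $\sqrt{T_{a'}}$ to $\sqrt{T_{a'}}$. The clipped record is $([DR],[Dy])$. The only record of level $0$ is $(0,0)$. A *table* lists one record, with its level, for each of the $m$ sources.

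---

**Algorithm 1.** Sensor $j$ starts with a table of level-$0$ records, an estimate in $\Omega$, and $\beta_j(0)=0$ tokens. In stage $t$ it performs five steps.

1. **Local update.** It replaces its own entry by its original record of level $t$. The result is its *fine table*. Clipping every record of level above $\lfloor t/K\rfloor$ to that level gives its *coarse table*.

2. **Event-triggered mechanism.** Its *complaint list* names the neighbors from which it received fewer than $K$ packets in stage $t-1$. It is *alerted* if, in stage $t-1$, it received a complaint list that names it. There are no complaints or alerts in stage $1$. Put $\sigma_j(t)=-1$ if it is alerted and $\sigma_j(t)=1$ otherwise, and set
$$\beta_j(t)=\big(\beta_j(t-1)+\sigma_j(t)\big)^+,\qquad x_j(t)=L-M\big(\beta_j(t)-\beta_j(t-1)\big). \tag{2}$$
It will send $x_j(t)\in\{L-M,L,L+M\}$ packets in this stage.

3. **One-bit encoder.** The stage is divided into $2L$ windows of $\lfloor k_t/(2L)\rfloor$ slots. The fine table is encoded as a polynomial of degree less than $K$ over an agreed prime field of size in $(r^{t/4},2r^{t/4}]$. In each window $h\le x_j(t)$, the sensor sends one packet. The slot chosen within the window encodes the complaint list, the coarse table, and the value of the polynomial at $h$.

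4. **Reconstruction.** Any one packet from a neighbor reveals that neighbor's complaint list and coarse table. Any $K$ packets reveal its fine table by interpolation. For each source, the sensor keeps a record of the highest level available to it. Ties are broken by a fixed rule that ignores the contents of the records.

5. **Fusion.** Let $(R_l,g_l)_{l\in\mathcal V}$ be the updated table. Until the next stage ends, the estimate is the least-norm minimizer of $\sum_l\|g_l-R_l\eta\|^2$ over $\eta\in\Omega$.

---

**Remark 1.** Two features are responsible for the exact order.

- *A sensor that hears nothing sends fewer packets.* This is safe because missing a complaint requires a second outage, on the reverse link. The saved tokens make an outage that starts late, or moves to another cut, exponentially less likely than it would be at $L$ packets per stage.
- *Each packet is useful by itself.* Waiting for $K$ packets raises the outage probability of a link by a factor of up to $\Gamma$ per stage. The coarse table confines this penalty to few enough stages for the tokens to pay for it.

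**Remark 2.** The components are classical. Timing carries information in [10] and [11], the freshest data are relayed in [7], and the two tables form a priority encoding [12] based on a Reed–Solomon code. Negative acknowledgments and token buckets are standard networking tools. What is specific to this paper is their combination in (2) and its analysis.

## IV. MAIN RESULTS

This section first bounds the error of Algorithm 1 and then shows that the bound cannot be improved. Implied constants may depend on the model and on the parameters of the algorithm. They never depend on $\theta$, the time, the stage or the level.

**Theorem 1.** *Let Assumptions 1–5 hold, let $N$ be regular, and let $c>0$. Then Algorithm 1 respects $N$, and every sensor $i$ satisfies*
$$\mathrm{MSE}_i(k)=O\big(e^{-N_c(k)/c}+p^{\lambda_iN_c(k)}\big).$$
*The second term is omitted if $\lambda_i=\infty$.*

*Proof.* **Part I: Feasibility.** Since $N_c(k)\le c\ln k$, we have $k_t\ge T_t\ge2$. The record in Step 1 is therefore available in time. By (1),
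$$N_c(2k_t)\le N_c(4(k_t-1))\le N_c(k_t-1)+L<L(t+1). \tag{3}$$
Hence $k_{t+1}>2k_t$, and the stages are disjoint. By (2), sensor $j$ sends $Lt-M\beta_j(t)\le N(k_t)$ packets in stages $1,\dots,t$. So the budget is respected.

A record clipped in stage $t$ has level $\lfloor t/K\rfloor$, so it is never clipped again. An original record of level $a$ satisfies
$$\|R-A_j(T_a)^{1/2}\|\le n/2,\qquad \|g-R\vartheta_j(T_a)\|\le\sqrt n/2. \tag{4}$$
It follows that the entries of any record of level $a\ge1$, original or clipped, are at most $B\sqrt{T_a}$ in absolute value. Each entry thus has at most $5Br^{a/2}\le r^a$ possible values. Since also $a+1\le r^a$, at most $r^{Ka/4}$ tables have all their levels at most $a$.

The fine tables of stage $t$ therefore inject into the polynomials of Step 3, and the field has more than $2L$ elements. There are at most $r^{t/4}$ coarse tables. A packet must thus encode one of at most $2^{m+1}r^{t/2}$ values. By (1), this number is at most $r^t/(4L)\le\lfloor k_t/(2L)\rfloor$, so the windows are long enough.

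**Part II: The error in terms of the levels.** Write $A=A_j(k)$ and $\zeta=\vartheta_j(k)-\theta$. We have
$$\nabla Q(\eta)=\sum_{l\le k}\phi_{l,j}\big(s_{l,j}-F_{l,j}(C_j-\phi_{l,j}^T\eta)\big),$$
and optimality gives $\nabla Q(\vartheta_j(k))^T\zeta\le0$. The vector $\nabla Q(\theta)$ lies in the range of $A$. With $A^\dagger$ the pseudoinverse, Assumption 4 gives
$$\underline f\,\|A^{1/2}\zeta\|^2\le-\nabla Q(\theta)^T\zeta\le\|(A^\dagger)^{1/2}\nabla Q(\theta)\|\,\|A^{1/2}\zeta\|.$$
Moreover, $\nabla Q(\theta)$ is centered and has covariance at most $A/4$. Hence
$$\mathbb E\|A^{1/2}\zeta\|^2\le n/(4\underline f^2). \tag{5}$$

We claim that every record $(R,g)$ of source $j$ and level $a\ge1$ satisfies
$$\mathbb E\|g-R\theta\|^2=O(1),\qquad \|A_j(T_a)^{1/2}\eta\|=O(\|R\eta\|+\|\eta\|)\quad\text{for all }\eta\in\mathbb R^n. \tag{6}$$
For an original record, this follows from (4) and (5). Now let an original record $(R,g)$ of a fixed higher level be clipped to level $a$. The first bound persists because $\|D\|\le1$ and rounding adds $O(1)$.

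For the second bound, write $\eta=\eta_1+\eta_2$ along the right singular vectors of $R$, where $\eta_1$ corresponds to the singular values at most $\sqrt{T_a}$. Monotonicity of $A_j(\cdot)$, together with (4), gives
$$\|A_j(T_a)^{1/2}\eta_1\|\le\|DR\eta_1\|+\tfrac n2\|\eta\|,\qquad \|A_j(T_a)^{1/2}\eta_2\|\le\bar\phi\sqrt{T_a}\,\|\eta_2\|=\bar\phi\|DR\eta_2\|.$$
The vectors $DR\eta_1$ and $DR\eta_2$ are orthogonal. Each therefore has norm at most $\|[DR]\eta\|+\frac n2\|\eta\|$, which proves (6).

For each link, stage and window, define the *window variable* as the loss variable of the slot that the sender uses. If the window is unused, take its first slot. That slot is determined before the stage begins. Hence, given all the noises, the window variables are i.i.d. with loss probability $p$. In particular, they are independent of the noises.

The window variables determine all alerts and packet counts. They also determine the original level and the current level of each stored record. So (6) holds for stored records conditionally on the window variables.

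Suppose that exactly $b$ stages are complete at time $k$. Let $a^*\in\{0,\dots,b\}$ be the largest $a$ such that the sources of level at least $a$ in the table of $i$ form an exciting set. Step 5 gives
$$\sum_l\|R_l\tilde\theta_{k,i}\|^2\le4\sum_l\|g_l-R_l\theta\|^2.$$
Combine this with (6), the excitation of that set, and $\|\tilde\theta_{k,i}\|\le2\bar\theta$. The last bound also covers small values of $a^*$. We obtain
$$\mathbb E\|\tilde\theta_{k,i}\|^2=O\big(\mathbb E\,r^{-a^*}\big). \tag{7}$$

**Part III: The distribution of the levels.** If $\lambda_i=\infty$, then $a^*=b$. Otherwise write $\lambda=\lambda_i$. We prove that, uniformly in $b$,
$$\sum_{a=1}^b p^{-\lambda L(b-a+1)}\,\mathbb P(a^*<a)=O(1). \tag{8}$$

*(a) Outage patterns.* Suppose that $a^*<a$. Let $S_1$ be the set of sources of level at least $a$ in the table of $i$ after stage $b$. This set contains $i$ and is not exciting.

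Call a sensor *uninformed* in a stage if its fine table has no record of level at least $a$ from a source outside $S_1$. The uninformed set equals $\mathcal V$ before stage $a$ and equals $S_1$ in stage $a$. It never grows, and it contains $i$ through stage $b$. It therefore takes successive values
$$\mathcal V=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_q\ni i,\qquad 1\le q<m,$$
on *phases* $(\tau_{u-1},\tau_u]$, where $\tau_{-1}=0$, $\tau_0=a-1$ and $\tau_q=b$. Let $\ell_u=\tau_u-\tau_{u-1}$, so that only $\ell_0$ can be zero. For $u\ge1$, the set $S_u$ is not exciting, and so $e(S_u)\ge\lambda$.

Call such a list of sets and phases a *pattern*. Its *cut pairs* are the pairs (link, stage $t$) such that, for some $u\ge1$, the link enters $S_u$ and $\tau_{u-1}<t<\tau_u$. A cut pair is *blocked* if it delivers fewer than $K$ packets when $t<Ka$, or no packet when $t\ge Ka$. By Steps 1 and 4, every cut pair of the realized pattern is blocked.

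Now fix a pattern, and let $E$ be the event that all its cut pairs are blocked. Let $G$ be the second largest of $\ell_0,\dots,\ell_q$, counted with multiplicity. It suffices to prove that
$$\mathbb P(E)=O\big(p^{\lambda L(b-\ell_0)}\,2^{-G}\big). \tag{9}$$
Indeed, the lengths sum to $b$, so the largest is determined by the others. Over all $a$, only $O((G+1)^m)$ patterns have a given value of $G$. Summing (9) then gives (8).

*(b) Token balance.* For $L-M\le x\le2L$, the probability that fewer than $K$ of $x$ packets arrive is at most
$$\binom{x}{K-1}p^{x-K+1}\le\Gamma p^x. \tag{10}$$
Here $x\ge K$, because (1) forces $M>K$.

Call a stage *bad* if some non-cut pair of that stage has fewer than $K$ successes in its first $L-M$ windows. Stages are bad independently, each with probability at most $m^2\Gamma p^{L-M}$. Let $Z(t',t]$ count the bad stages in $(t',t]$, and put
$$W=\max_{0\le u\le q}\ \max_{0\le t'\le\tau_u}\Big(Z(t',\tau_u]-\frac{\tau_u-t'}8\Big)\ge0,\qquad H=4W+4 .$$
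Both depend only on the window variables of non-cut pairs.

Work on $E$. Suppose that stages $t-2$, $t-1$ and $t$ lie in phase $u$, and that the first two are not bad.

- If $j\in\partial S_u$, its link to a neighbor in $S_u$ is blocked in stage $t-2$. That neighbor complains in stage $t-1$ over the reverse link, which does not form a cut pair. So $j$ is alerted in stage $t$.
- If $j\notin\partial S_u$, none of its outgoing links forms a cut pair in stage $t-2$. Nobody complains about $j$, so it is not alerted in stage $t$.

In a final segment $(t',\tau_u]$ of phase $u$, this argument covers all stages except at most
$$2+2Z(t',\tau_u]\le H/2+(\tau_u-t')/4 .$$
The sum of $\sigma_j(t)$ over the segment is therefore at most $H-(\tau_u-t')/2$ if $j\in\partial S_u$. Otherwise it is at least $(\tau_u-t')/2-H$.

Unrolling (2) gives
$$\beta_j(\tau_u)=\max\Big\{\beta_j(\tau_{u-1})+\sum_{\tau_{u-1}<t\le\tau_u}\sigma_j(t),\ \max_{\tau_{u-1}\le t'\le\tau_u}\ \sum_{t'<t\le\tau_u}\sigma_j(t)\Big\}.$$
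Hence the net number of tokens spent in phase $u$, namely $\Delta_{j,u}=\beta_j(\tau_{u-1})-\beta_j(\tau_u)$, satisfies
$$\Delta_{j,u}\ge\min\{\beta_j(\tau_{u-1}),\ell_u/2\}-H\quad\text{if }j\in\partial S_u, \tag{11}$$
$$\Delta_{j,u}\le H-\ell_u/2\quad\text{if }j\notin\partial S_u. \tag{12}$$
In both cases, $e_j(S_u)\Delta_{j,u}\ge\Delta_{j,u}^+-mH$.

*(c) Packets sent across the cuts.* Let $X$ be the sum, over all cut pairs, of the number of packets sent on the pair. Sensor $j$ sends $L\ell_u+M\Delta_{j,u}$ packets in phase $u$, of which at most $2L$ are in its last stage. So on $E$,
$$X\ge\lambda L(b-\ell_0)+Y-m^3MH-2m^3L, \tag{13}$$
where
$$Y=L\sum_{u\ge1}\big(e(S_u)-\lambda\big)\ell_u+M\sum_{u\ge1}\sum_j\Delta_{j,u}^+ .$$
Every term of $Y$ is nonnegative. We claim that $Y\ge M(G/2-2H)$.

Choose $u<v$ with $\ell_u,\ell_v\ge G$. If $u\ge1$ and $e(S_u)>\lambda$, then $Y\ge LG$ and the claim holds.

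Otherwise there is a sensor $j\in S_u\cap\partial S_v$. For $u=0$, this follows from connectivity. For $u\ge1$, the absence of such a sensor would give $e(S_u)=e(S_v)+e(S_u\setminus S_v)>\lambda$. By (12), $\beta_j(\tau_u)\ge G/2-H$. Applying (11) in phase $v$ now gives
$$\begin{aligned}\sum_{w=u+1}^v\Delta_{j,w}^+&\ge\big(\beta_j(\tau_u)-\beta_j(\tau_{v-1})\big)^++\min\{\beta_j(\tau_{v-1}),G/2\}-H\\&\ge\min\{\beta_j(\tau_u),G/2\}-H\ \ge\ G/2-2H .\end{aligned}$$
This proves the claim. Inserting it into (13) shows that, on $E$,
$$X\ge X_0:=\lambda L(b-\ell_0)+\tfrac12MG-8m^3MW-10m^3L. \tag{14}$$

*(d) The probability of a pattern.* Let $J$ be the number of cut pairs with $t<Ka$. Since $a=\ell_0+1$ and $\min\{\ell_0,b-\ell_0\}\le mG$,
$$J\le m^2\min\{Ka,\,b-\ell_0\}\le m^3K(G+1).$$

Let $\mathcal K$ be the $\sigma$-field generated by the window variables of non-cut pairs. Given $\mathcal K$ and all earlier stages, the packet counts of stage $t$ are fixed, and its cut pairs are blocked independently. A pair with $x$ packets is blocked with probability $p^x$ if $t\ge Ka$. Otherwise that probability is at most $\Gamma p^x$, by (10).

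Iterated conditioning therefore yields $\mathbb E[I_Ep^{-X}\mid\mathcal K]\le\Gamma^J$. As $X_0$ is $\mathcal K$-measurable, (14) gives $\mathbb P(E\mid\mathcal K)\le\Gamma^Jp^{X_0}$. With $z=p^{-8m^3M}$, it follows that
$$\mathbb P(E)=O\Big(p^{\lambda L(b-\ell_0)}\big(\Gamma^{m^3K}p^{M/2}\big)^G\,\mathbb E z^W\Big). \tag{15}$$

By (1), we have $m^2\Gamma p^{L-M}z\le\Gamma^2p^M\le1$ and $z^{-1/8}\le p^M\le1/4$. Bounding the maximum in $W$ by a sum gives
$$\mathbb Ez^W\le m\sum_{\ell\ge0}\Big(\big(1+m^2\Gamma p^{L-M}z\big)z^{-1/8}\Big)^\ell\le2m .$$
Together with (15) and (1), this proves (9), and hence (8).

**Part IV: The convergence rate.** For $1\le a\le b$,
$$r^{-(a-1)}p^{\lambda L(b-a+1)}\le\max\{r^{-b},p^{\lambda Lb}\}.$$
By (8), therefore,
$$\mathbb E\,r^{-a^*}\le r^{-b}+\sum_{a=1}^br^{-(a-1)}\,\mathbb P(a^*<a)=O\big(r^{-b}+p^{\lambda Lb}\big).$$
Stage $b+1$ is not complete at time $k$. So (3) gives $Lb>N_c(k)-2L$, and this also holds if $k_{b+1}=\infty$. The theorem now follows from (7) and $r=e^{L/c}$. ∎

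The lower bound applies to every algorithm, even one whose packets may carry arbitrary contents.

**Theorem 2.** *Let Assumptions 1–6 hold and let $\lambda_i<\infty$. There is a constant $\kappa>0$ such that, for every budget $N$, every algorithm that respects $N$ satisfies*
$$\mathrm{MSE}_i(k)\ge\kappa\big(1/k+p^{\lambda_iN(k)}\big)\quad\text{for all }k\ge1 .$$

*Proof.* Choose a blind set $S\ni i$ with $e(S)=\lambda_i$, and a unit vector $\xi$ orthogonal to its regressors. Take a ball of radius $3\rho$ inside $\Omega$, with center $\theta_0$. Put $\theta_x=\theta_0+x\xi$ for $0\le x\le2\rho$.

We use the two-point inequality. Suppose that an estimate $\hat\theta$ and an event $\mathcal D$ are functions of data whose laws under $\theta$ and $\theta'$ are at total variation distance $d$. Then
$$\mathbb E_\theta\big[\|\hat\theta-\theta\|^2I_{\mathcal D}\big]+\mathbb E_{\theta'}\big[\|\hat\theta-\theta'\|^2I_{\mathcal D}\big]\ge\tfrac12\|\theta-\theta'\|^2\big(\mathbb P_\theta(\mathcal D)-d\big). \tag{16}$$
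To see this, integrate the triangle inequality against the minimum of the two laws.

Since $\|\theta_x\|\le\bar\theta-\rho$, each probability $\mathbb P_{\theta_x}(s_{l,j}=1)$ lies in $[\underline f\bar\phi\rho,\,1-\underline f\bar\phi\rho]$. It is also $\bar f\bar\phi$-Lipschitz in $x$. Call the seed, the measurements and the losses up to time $T$ the *history* at time $T$. Its laws under $\theta_x$ and $\theta_{x'}$ have Kullback–Leibler divergence $O(T(x-x')^2)$. By Pinsker's inequality, there is an $\varepsilon\in(0,\rho]$ such that their total variation distance satisfies
$$d\le(1-p)/2\quad\text{whenever }|x-x'|\le\varepsilon/\sqrt T. \tag{17}$$
Taking $T=k$ and the sure event in (16) gives $\mathrm{MSE}_i(k)\ge\varepsilon^2/(8k)$.

Next, generate the losses on each link into $S$ from an i.i.d. sequence indexed by packet number instead of by slot. By causality, this does not change the law of the run. Consider the event that the first $\lfloor N(k)\rfloor$ entries of all these sequences are losses. Its probability is at least $p^{\lambda_iN(k)}$.

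On this event, $S$ observes only silence from outside up to time $k$. So $\hat\theta_{k,i}$ equals the estimate that $i$ would produce if $S$ were disconnected. That estimate is independent of the event and has the same law for every $x$. Comparing $\theta_0$ with $\theta_\rho$ gives $\mathrm{MSE}_i(k)\ge\frac14\rho^2p^{\lambda_iN(k)}$. ∎

**Corollary 1.** *Let Assumptions 1–6 hold and let $\lambda_i<\infty$.*

1. *For every regular budget, the optimal order of $\mathrm{MSE}_i(k)$ is $1/k+p^{\lambda_iN(k)}$. Algorithm 1 attains it with $c=c_i$.*
2. *For $N(k)=c\ln k$, the optimal order is $k^{-\min\{1,\,c/c_i\}}$. Algorithm 1 with this $c$ attains it at all such sensors simultaneously.*
3. *For an arbitrary budget, $\mathrm{MSE}_i(k)=O(1/k)$ is attainable if and only if*
$$N(k)\ge\frac{\ln k}{\lambda_i\ln(1/p)}-O(1).$$

*Proof.* Since $e^{-1/c_i}=p^{\lambda_i}$, items 1 and 2 follow by substitution in Theorems 1 and 2. In item 3, necessity follows from Theorem 2. For sufficiency, choose a constant $N_0$ such that the regular budget $(c_i\ln k-N_0)^+$ lies below $N$, and apply item 1. ∎

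Call an algorithm *scheduled* if there are deterministic sequences $U_j(k)$ and a constant $U_0$ with the following property. On every sample path and for every $k$, the number of packets sent by $j$ up to time $k$ is within $U_0$ of $U_j(k)$. This class contains all time-triggered algorithms. It also contains those that place one packet, at a data-dependent slot, in each of a fixed sequence of windows.

**Theorem 3.** *Let Assumptions 1–6 hold, let $\lambda_i<\infty$, and let $N(k)\le c_i\ln k+O(1)$. Then every scheduled algorithm that respects $N$ satisfies*
$$\limsup_{k\to\infty}\,k\,\mathrm{MSE}_i(k)=\infty .$$

*Proof.* Suppose that $\mathrm{MSE}_i(k)=O(1/k)$. Keep the notation of the proof of Theorem 2, and put $U(k)=\sum_je_j(S)U_j(k)$. The last step of that proof gives $p^{U(k)}=O(\mathrm{MSE}_i(k))$. Together with the budget, this yields
$$U(k)=\frac{\ln k}{\ln(1/p)}+O(1). \tag{18}$$
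So there is an integer $\Lambda\ge2$ such that, on every path, a packet is sent toward $S$ in each interval $(\Lambda^{t-1},\Lambda^t]$.

Fix $k$, and let $T=\Lambda^t\le k$ with $t\ge1$. Let $\mathcal D_t$ be the event that a packet is delivered into $S$ during $(\Lambda^{t-1},\Lambda^t]$. Its probability is at least $1-p$. Let $\mathcal D_t^*$ be the event that the last delivery into $S$ up to time $k$ occurs in that interval, and set
$$\psi_t(x)=\mathbb E_{\theta_x}\big[\|\hat\theta_{k,i}-\theta_x\|^2I_{\mathcal D_t^*}\big].$$

After time $T$, index the losses on the links into $S$ by packet number. Let $E_t$ be the event that, on each such link with sender $j$, the first $\lfloor U_j(k)-U_j(T)+2U_0\rfloor$ entries are losses. Then $\mathcal D_t\cap E_t\subseteq\mathcal D_t^*$. By (18), $\mathbb P(E_t)\ge\kappa_1T/k$ for a constant $\kappa_1>0$.

On $E_t$, the estimate is a function of the history at time $T$ and of the later measurements and losses inside $S$. These data are independent of $E_t$. Their later part is independent of the history, and its law does not depend on $x$. Hence (16) and (17) give
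$$\psi_t(x)+\psi_t\big(x+\varepsilon/\sqrt T\big)\ge\frac{\kappa_1T}{k}\cdot\frac{\varepsilon^2}{2T}\cdot\frac{1-p}2\qquad(0\le x\le\rho).$$

Integrating over $x$ shows that $\int_0^{2\rho}\psi_t(x)\,dx\ge\kappa_2/k$ for a constant $\kappa_2>0$. The events $\mathcal D_t^*$ are disjoint, so summing over $t$ gives
$$2\rho\,\mathrm{MSE}_i(k)\ge\kappa_2\lfloor\log_\Lambda k\rfloor/k .$$
This contradicts $\mathrm{MSE}_i(k)=O(1/k)$. ∎

**Remark 3.** The coefficient $c_i$ is the price of confusing silence with loss. Suppose that a receiver were told the slots in which packets were lost. Algorithm 1 carries all its information in the choice of slots, so every packet would in effect arrive. Then $a^*\ge b-m$, and (7) gives the rate $1/k$ with the budget $c\ln k$ for every $c>0$. By Theorem 2, making the packets longer brings no such saving.

**Remark 4.** With $N(k)=c\ln k$, the estimate changes only at geometrically spaced times. Under Assumptions 1–5, Theorem 1, Markov's inequality and the Borel–Cantelli lemma give, for every $\tau>0$,
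$$\|\tilde\theta_{k,i}\|^2=O\big((\ln k)^{1+\tau}\,k^{-\min\{1,\,c\lambda_i\ln(1/p)\}}\big)\quad\text{a.s.}$$
Taking $c=(1-\nu)/\ln(1/p)$ gives at least the rate of [6], with bit-rate $O(\ln k/k)$ instead of $O(k^{-\nu})$. For a given $c$, the algorithm needs only an upper bound on $p$, because (1) remains true when $p$ decreases. On the other hand, it stores tables and relies on exact timing. The constants in (1) are also very large, so the comparison is asymptotic.

## V. EXAMPLE

This section evaluates Corollary 1 in closed form for the six sensors of [6], with Gaussian noise and $p=0.1$. The parameter lies in $\mathbb R^3$. Sensors $1$ and $4$ observe its first coordinate, sensors $2$ and $5$ its second, and sensors $3$ and $6$ its third. A set is exciting if it covers all three coordinates, and blind otherwise.

| Graph | $(\lambda_1,\dots,\lambda_6)$ | Least budget for the rate $1/k$ at every sensor |
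|---|---|---|
| Path $1,2,\dots,6$ | $(1,1,2,2,1,1)$ | $\log_{10}k-O(1)$ |
| Ring | $(2,2,2,2,2,2)$ | $\frac12\log_{10}k-O(1)$ |
| Complete graph | $(5,5,5,5,5,5)$ | $\frac15\log_{10}k-O(1)$ |

On the ring, the budget must grow by one packet per sensor for each hundredfold increase in time. This growth suffices for Algorithm 1 but, by Theorem 3, not for any scheduled algorithm. Removing the edge between sensors $6$ and $1$ turns the ring into the path. With the same budget, sensors $3$ and $4$ keep the mean square rate $1/k$, while the optimal rate of the other four drops to $k^{-1/2}$.

## VI. CONCLUSIONS

For regular hard budgets, independent losses, and sensor groups that are either exciting or blind, a sensor that needs cooperation has optimal mean square error of order $1/k+p^{\lambda_iN(k)}$. The centralized rate thus costs $\ln k/(\lambda_i\ln(1/p))$ one-bit packets per sensor, up to an additive constant, and prescheduled packet counts cannot reach it at that cost. Budgets imposed only in expectation, losses correlated across links, and constructions with moderate constants are not covered here and remain to be studied.
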